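# The Cost of Alternation among Agents with Mixed Abilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Song and Chen give each agent of a concurrent game structure its own strategy type. When no agent combines imperfect information with perfect recall, they place model checking in PSPACE for ATL and in 2EXPTIME for ATL\*, and they suggest extending the approach to Strategy Logic. We determine how far these bounds extend, on the same explicitly given models, when the coalition modality is replaced by $k$ alternating blocks of strategy quantifiers followed by a single goal. ATL and ATL\* are the case $k=2$.

For $k=3$, model checking is EXPSPACE-complete with ATL goals and 2EXPTIME-complete with LTL goals. For every $k\ge4$ it is $(k-1)$-EXPTIME-complete, already for a fixed formula with a reachability goal and a single memoryless agent. For unbounded $k$, the two original bounds hold if the memoryless agents have at most two joint strategies. With three, the problem is TOWER-complete.

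## 1 Introduction

Concurrent game structures are a standard model of multiagent systems, and the logics ATL and ATL\* describe what coalitions can enforce in them [Alur et al., 2002]. The formula $\langle\langle A\rangle\rangle\phi$ contains two blocks of quantifiers: some strategy of $A$ achieves $\phi$ against all strategies of the other agents. Some requirements need more blocks. For instance, one may ask for a controller such that, whichever attack is mounted, an operator can configure a device so that the system recovers.

When all agents have the same abilities, extra blocks are cheap as long as there is one goal. With perfect information and perfect recall, model checking stays in 2EXPTIME for LTL goals [Mogavero et al., 2014] and in polynomial time for ATL goals [Belardinelli et al., 2019]. With memoryless agents it is in PSPACE, by enumeration of strategies.

Zhang et al. [2018] argue that abilities belong in the model and should be allowed to differ between agents. Their models are called *agents' abilities augmented concurrent game structures* (ACGS). Their main theorem concerns ACGS in which every agent is either memoryless or has perfect information and perfect recall. It places ATL in PSPACE and ATL\* in 2EXPTIME. They name Strategy Logic as a further target for their method.

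We show that mixing abilities makes alternation expensive even with one goal, and we find the exact cost for the same class of models.

| Blocks | ATL goals | LTL goals |
|---|---|---|
| $2$ [Zhang et al., 2018] | in PSPACE | 2EXPTIME-complete |
| $3$ | EXPSPACE-complete | 2EXPTIME-complete |
| $k\ge4$ | $(k-1)$-EXPTIME-complete | $(k-1)$-EXPTIME-complete |
| unbounded | TOWER-complete | TOWER-complete |

By the hierarchy theorems, the PSPACE bound fails at three blocks, while the 2EXPTIME bound extends to three blocks and fails at four. The lower bounds for ATL goals use a reachability goal and a single memoryless agent, who observes nothing and so repeats one action forever.

We also find how much memoryless choice the blow-up needs. With at most two joint memoryless strategies, both original bounds hold for any number of blocks. Three such strategies give TOWER-hardness. Finally, the lower bounds for LTL goals hold when all agents have perfect information, and so does TOWER-hardness for reachability.

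## 2 Concurrent Game Structures with Explicit Abilities

We use the definitions of Zhang et al. [2018]. An ACGS $\mathcal M$ has finite sets $S$ of states and $Ag$ of agents, a set of initial states, and a labelling of states by atomic propositions. Each agent $i$ has:

- a finite action set $Ac_i$;
- an equivalence relation $\sim_i$ on $S$;
- nonempty sets $P_i(s)\subseteq Ac_i$ of legal actions, which agree on $\sim_i$-equivalent states;
- a strategy type $\pi(i)$.

The transition function $\Delta:S\times\prod_i Ac_i\to S$ is given as an explicit table.

**Strategies.** A *history* $h$ is a nonempty finite sequence of states, with last state $\mathrm{lst}(h)$. It does not record actions. An agent of type IR maps each history to an action that is legal in its last state. An agent of type ir maps each state to a legal action, consistently on $\sim_i$-classes. Type Ir is the case of ir in which $\sim_i$ is the identity.

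We call ir and Ir agents *memoryless*. An ir agent is *blind* if ${\sim_i}=S\times S$, so that its strategies are constant. The fourth type, iR (imperfect information and perfect recall), makes even ATL undecidable [Zhang et al., 2018]. **Throughout, no agent has type iR.**

**Worlds.** A *world* is a joint strategy of all memoryless agents. The set $W$ of worlds has size at most exponential in $|\mathcal M|$.

## 3 Alternating-Time Logics with $k$ Blocks

The logic $\mathrm{ATL}^*_k$ is obtained from ATL\* by replacing the state formulae $\langle\langle A\rangle\rangle\phi$ with
$$Q_1A_1\;Q_2A_2\cdots Q_kA_k\;\phi .$$
Here $A_1,\dots,A_k$ are disjoint, possibly empty, sets with union $Ag$, and the quantifiers $Q_j\in\{\exists,\forall\}$ alternate. This formula holds at $s$ if
$$Q_1\xi_1\cdots Q_k\xi_k:\quad \mathrm{play}(s,\xi_1,\dots,\xi_k)\models\phi ,$$
where $\xi_j$ ranges over the joint strategies of $A_j$ of the types given by $\pi$.

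The sublogic $\mathrm{ATL}_k$ allows only *ATL goals*, namely $\mathbf X\varphi$, $\varphi\,\mathbf U\,\varphi'$ and $\varphi\,\mathbf R\,\varphi'$ for state formulae $\varphi,\varphi'$. These goals are closed under negation, up to equivalence. We write $\mathrm{ATL}_\infty$ and $\mathrm{ATL}^*_\infty$ for the unions over all $k$. Syntactically, both are fragments of one-goal Strategy Logic [Mogavero et al., 2014]. Since $\langle\langle A\rangle\rangle\phi$ means $\exists A\,\forall(Ag\setminus A)\,\phi$, the case $k=2$ gives ATL and ATL\* over ACGS.

The *model-checking problem* asks whether a formula holds at all initial states.

**Complexity classes.** Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME is deterministic time $\exp_j(\mathrm{poly}(n))$. TOWER is deterministic time $\exp_{e(n)}(1)$ for elementary functions $e$. TOWER-hardness refers to elementary reductions [Schmitz, 2016]; all other reductions take polynomial time.

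**Why mixing matters.** Suppose IR agents $1,2,3$ raise flags at times $t_1,t_2,t_3$ of their choice. The constant action of a blind agent $m$ decides whether the system tests $t_1<t_2$ or $t_2<t_3$, and the state does not change until the test is decided. The histories do not reveal which test is running, so the same times serve for both. Quantifying universally over $m$ therefore expresses $t_1<t_2<t_3$ with one reachability goal. Our lower bounds develop this observation.

## 4 Model-Checking Algorithms

A formula $Q_1A_1\cdots Q_kA_k\,\phi$ is *simple* if $\phi$ is an LTL formula. Fix such a formula with $k\ge2$, an ACGS $\mathcal M$ and a state $s_0$. By passing to the negation we may assume $Q_k=\forall$. Let $\Phi\subseteq S^\omega$ be the set of sequences satisfying $\phi$. All histories in this section start at $s_0$.

### 4.1 Automata for Simple Formulae

A *$j$-tree* $T$ is a joint strategy of the IR agents in $A_1\cup\dots\cup A_j$, viewed as a labelling of histories by joint actions. There is exactly one $0$-tree.

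An *automaton* over $j$-trees is a triple $\mathcal N=(Z,\delta,\Omega)$, where $Z$ is a finite poset of states and $\Omega$ is $\Phi$ or its complement. A *move* is a partial map $\mu:S\rightharpoonup Z$. For $p\in Z$, $s\in S$ and a joint action $a$ legal at $s$, the set $\delta(p,s,a)$ consists of moves. We require *monotonicity*:
$$p'\le p\quad\Longrightarrow\quad\delta(p,s,a)\subseteq\delta(p',s,a).$$

A *run* on $T$ from $p$ is a partial map $r$ from histories to $Z$, with prefix-closed domain and $r(s_0)=p$. For every $h$ in its domain, the move $t\mapsto r(ht)$ must belong to $\delta(r(h),\mathrm{lst}(h),T(h))$. The run *accepts* if every infinite branch of its domain lies in $\Omega$. By monotonicity, acceptance from $p$ implies acceptance from every $p'\le p$.

Equivalently, $T$ is accepted if Automaton wins the following *acceptance game*. At $(h,p)$, Automaton picks $\mu\in\delta(p,\mathrm{lst}(h),T(h))$, Pathfinder picks $t\in\mathrm{dom}\,\mu$, and play continues at $(ht,\mu(t))$. A player who cannot move loses. Automaton wins an infinite play if its branch lies in $\Omega$.

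Write $\mu'\le\mu$ if $\mathrm{dom}\,\mu'\subseteq\mathrm{dom}\,\mu$ and $\mu'(t)\le\mu(t)$ on $\mathrm{dom}\,\mu'$. A *pruning* of $\delta$ keeps, in each set $\delta(p,s,a)$, at least one move below every move of that set.

Pruning preserves acceptance. Indeed, given an accepting run $r$, build a run $r'$ top-down with $r'(h)\le r(h)$. The move of $r$ at $h$ is available from $r'(h)$ by monotonicity, and we take a retained move below it. The domain only shrinks, so $r'$ accepts.

**The last block.** As in the parity game of Zhang et al. [2018], we track the memoryless strategies that are consistent with the history.

Consider triples $\tau=(s,a,t)$, where $a$ is a legal joint action at $s$ of the IR agents outside $A_k$. Their number $H$ is polynomial. Let $C(\tau)$ be the set of worlds $w$ such that $\Delta(s,(a,b,w(s)))=t$ for some legal joint action $b$ of the IR agents in $A_k$. For a joint strategy $u$ of the memoryless agents outside $A_k$, let $K(u)$ be the set of worlds extending $u$.

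The automaton $\mathcal D$ reads $(k-1)$-trees and has $\Omega=\Phi$. Its poset $Z_0$ consists of the nonempty sets
$$K(u)\cap\bigcap_{\tau\in E}C(\tau)\qquad(E\text{ a set of triples}),$$
ordered by inclusion. Thus $|Z_0|\le|W|\,2^H$. A move $\mu$ belongs to $\delta(K,s,a)$ if, whenever $K\cap C(s,a,t)$ is nonempty, $\mu(t)$ is defined and contains this set.

The least move is $t\mapsto K\cap C(s,a,t)$, undefined where the set is empty. By pruning, it suffices to consider the run made of least moves. Since $W$ is finite, a branch stays in the domain of this run exactly when one world is consistent with all its steps. The IR agents in $A_k$ can supply the required actions $b$ along that branch. Hence $\mathcal D$ accepts $T$ from $K(u)$ iff $T$ and $u$ ensure $\phi$ against all strategies of $A_k$.

**Projection.** The automaton $\mathrm{proj}(\mathcal N)$ reads $(j-1)$-trees and has transitions $\bigcup_b\delta(p,s,(a,b))$, where $b$ ranges over the legal joint actions of the IR agents in $A_j$. It is monotone. It accepts a tree from $p$ iff $\mathcal N$ accepts some extension of that tree from $p$.

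**Complementation.** Let $\mathrm{Up}(Z)$ be the poset of nonempty upward-closed subsets of $Z$, ordered by inclusion. We write ${\uparrow}I$ for the upward closure of $I$.

The automaton $\mathrm{co}(\mathcal N)$ has poset $\mathrm{Up}(Z)$ and the complementary set $\Omega$. It allows a move $\nu$ at $(X,s,a)$ if
$$\text{for all }p\in X\text{ and }\mu\in\delta(p,s,a)\text{ there is }t\in\mathrm{dom}\,\mu\cap\mathrm{dom}\,\nu\text{ with }\mu(t)\in\nu(t).$$
This automaton is monotone. Appendix A proves the following.

**Lemma 1.** *$\mathrm{co}(\mathcal N)$ accepts $T$ from $X$ iff $\mathcal N$ accepts $T$ from no state of $X$.*

Now put
$$\mathcal N_{k-2}=\mathrm{proj}(\mathcal D),\qquad \mathcal N_{j-1}=\mathrm{proj}(\mathrm{co}(\mathcal N_j))\quad(1\le j\le k-2).$$
For a joint strategy $u$ of the memoryless agents in the first $j$ blocks, define a set $I_j(u)$ of states of $\mathcal N_j$ by
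$$I_{k-2}(u)=\{K(u,v)\}_v,\qquad I_{j-1}(u)=\{{\uparrow}I_j(u,v)\}_v .$$
Here $v$ ranges over the joint strategies of the memoryless agents in $A_{k-1}$ and $A_j$, respectively. Each step negates the current condition and then quantifies existentially over one block. Downward induction on $j$ gives:

**Lemma 2.** *Fix strategies $(T,u)$ for the first $j\le k-2$ blocks. If $Q_{j+1}=\exists$, then $\mathcal N_j$ accepts $T$ from some state of $I_j(u)$ iff the rest of the formula is true. If $Q_{j+1}=\forall$, it does so iff the rest is false.*

It remains to solve the acceptance game of $\mathcal N_0$. In this game a history matters only through its last state and the condition $\Omega$.

### 4.2 Model-Checking Simple $\mathrm{ATL}^*_k$ Formulae

For fixed $k$, the automaton $\mathcal N_0$ has $\exp_{k-1}(\mathrm{poly}(|\mathcal M|))$ states and moves, and can be built in time of the same form.

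The set $\Omega$ has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities [Piterman, 2006]. Its product with the acceptance game is a parity game. A parity game with $V$ vertices and $c$ priorities can be solved in time $V^{O(c)}$ [Jurdziński, 2000]. This proves:

**Lemma 3.** *For fixed $k\ge3$, simple $\mathrm{ATL}^*_k$ formulae can be evaluated in $(k-1)$-EXPTIME. For unbounded $k$ the problem is in TOWER.*

### 4.3 Model-Checking Simple $\mathrm{ATL}_3$ Formulae

For an ATL goal, $\Omega$ has a deterministic Büchi automaton with at most four states. For $k\le3$, moreover, $\mathcal N_0$ can be pruned so that its state changes few times along any branch. Appendix B uses these facts to prove:

**Lemma 4.** *Simple $\mathrm{ATL}_3$ formulae can be evaluated in EXPSPACE, and simple $\mathrm{ATL}_2$ formulae in PSPACE.*

The second bound is stated by Zhang et al. [2018]. We include it because their proof uses their Proposition 2, which replaces IR coalition members by Ir ones, and this replacement is not valid in general. Suppose two agents each choose a bit at a state $s$, reach the target if the bits agree, and otherwise stay at $s$. Against an Ir opponent, an IR agent wins by trying both bits, whereas no Ir strategy wins.

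### 4.4 Models with Two Worlds

Call a poset *thin* if it has at most one unordered pair of incomparable elements. If $|W|\le2$, then $Z_0$ is thin and has at most three elements.

Let $Z$ be thin. The elements of $\mathrm{Up}(Z)$ are the sets ${\uparrow}\{r\}$, which form a reversed copy of $Z$, together with ${\uparrow}\{p,q\}$ if $p,q$ is an incomparable pair. Every $r$ either lies in ${\uparrow}\{p,q\}$ or is below both $p$ and $q$. So this extra element is comparable with all the others. Hence $\mathrm{Up}(Z)$ is thin and has at most $|Z|+1$ elements.

It follows that $\mathcal N_0$ has at most $k+1$ states, and its moves have polynomial descriptions. We can test whether a move is allowed in polynomial space, by unfolding the definitions of $\mathrm{proj}$ and $\mathrm{co}$ to depth $O(k)$.

For an ATL goal, the Büchi fixpoint algorithm then works on $O(k|S|)$ positions of Automaton and enumerates moves one at a time. For an LTL goal, the parity game of Section 4.2 has doubly exponential size. We obtain:

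**Lemma 5.** *On ACGS with at most two worlds, simple $\mathrm{ATL}_\infty$ formulae can be evaluated in PSPACE, and simple $\mathrm{ATL}^*_\infty$ formulae in 2EXPTIME.*

### 4.5 The Overall Algorithm

We evaluate state subformulae from the inside out, at every state, and replace each by a fresh proposition. This takes polynomially many evaluations of simple formulae. The bounds of Lemmas 3–5 therefore hold for all formulae of the respective logics.

## 5 Lower Bounds

### 5.1 Word Games

In a *word game*, Builder and Spoiler produce a word, one position per round. In each round:

1. Builder announces whether the round is the last one.
2. Spoiler chooses a bit $c$.
3. Builder chooses a label $\ell\in\{0,1\}^n$.

The game is specified by $n$, in unary, and a first-order sentence $\psi$ with atoms $y<z$, $c(y)$ and $\ell_i(y)$. Builder wins a play if it is finite and the resulting word satisfies $\psi$. In a *covering* game, a number $1\le n'\le n$ is also given, and every vector in $\{0,1\}^{n'}$ must in addition occur as the first $n'$ bits of some label.

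As usual, $\Pi_d$ and $\Sigma_d$ denote prenex formulae with at most $d$ quantifier blocks, starting with $\forall$ and $\exists$ respectively. Appendix C proves the next lemma using the nested counters of Stockmeyer [1974].

**Lemma 6.** *Deciding whether Builder has a winning strategy is:*

1. *EXPSPACE-hard for covering games with $\Pi_1$ sentences having a bounded number of variables;*
2. *$(d+1)$-EXPTIME-hard, for each $d\ge2$, for games with $\Pi_d$ sentences whose number of variables depends only on $d$;*
3. *TOWER-hard for arbitrary sentences, even without atoms $c(y)$.*

### 5.2 From Word Games to ACGS

Let $k\ge3$ and consider a word game with sentence
$$\psi=\forall Y_2\,\exists Y_3\cdots Q_{k-1}Y_{k-1}\;\beta .$$
The $Y_j$ are disjoint sets of variables, and $\beta$ is quantifier-free and in negation normal form. We allow a covering requirement only when $k=3$. We construct an ACGS with IR agents $1,\dots,k$ and one blind agent $m$, to be checked against
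$$\chi_k=\exists\{1\}\;\forall\{2\}\cdots Q_{k-1}\{k-1\}\;Q_k\{k,m\}\;\mathbf F\,\mathit{win}.$$

Let $B$ be the formula $\mathit{fin}\wedge\beta$. For a covering game, add the conjunct
$$\bigvee_{i\le n'}(T_{i,0}\wedge T_{i,1}).$$
Here $\mathit{fin}$ and $T_{i,v}$ are new symbols. View $B$ as a tree of binary gates, and call its leaves *tests*. The actions of $m$ are the tests. The *selection gates* are the $\vee$-gates if $Q_{k-1}=\exists$, and the $\wedge$-gates otherwise.

The states are $\mathit{start}$, the selection gates, $\mathit{next}$, the pairs $(c,e)\in\{0,1\}^2$, the states $\mathit{ask}_1,\dots,\mathit{ask}_n$, and two sinks $\mathit{win}$ and $\mathit{lose}$. The proposition $\mathit{win}$ holds only at that sink. We call $\mathit{win}$ *good* for existential agents and *bad* for universal ones, and conversely for $\mathit{lose}$. The transitions are as follows.

- From $\mathit{start}$, the play passes through the selection gates in a fixed order and then enters $\mathit{next}$. At each gate, agent $k-1$ chooses a child. If the test played by $m$ lies in the subtree of the other child, the play exits to the sink that is bad for $m$.
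- At $\mathit{next}$, agent 1 chooses $e$, where $e=1$ means "last round", and agent 2 chooses $c$. The play enters $(c,e)$.
- At $(c,e)$, each agent $j\in\{2,\dots,k-1\}$ *marks* a subset of $Y_j$. If $e=1$, all variables count as marked. In a covering game, agent 2 also names an index in $\{1,\dots,n'\}$, and agent 3 chooses whether to stop. The play exits according to the table below. If it does not exit, it enters $\mathit{next}$ when $e=0$ and $\mathit{lose}$ when $e=1$.
- At $\mathit{ask}_i$, agent 1 chooses a bit. The play enters $\mathit{win}$ if this is the bit demanded by the test: $1$ for $\ell_i(y)$, $0$ for $\neg\ell_i(y)$, and $v$ for $T_{i,v}$. In all other cases it enters $\mathit{lose}$.

| Test played by $m$ | Exit when | Destination |
|---|---|---|
| $\mathit{fin}$ | $e=1$ | $\mathit{win}$ |
| $y<z$ | $y$ or $z$ is marked | $\mathit{lose}$ if $z$ is marked, otherwise $\mathit{win}$ |
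| $c(y)$ | $y$ is marked | $\mathit{win}$ if $c=1$, otherwise $\mathit{lose}$ |
| $\neg(y<z)$, $\neg c(y)$ | as for the atom | the opposite sink |
| $\ell_i(y)$, $\neg\ell_i(y)$ | $y$ is marked | $\mathit{ask}_i$ |
| $T_{i,v}$ | agent 3 stops | $\mathit{ask}_i$ if agent 2 names $i$, otherwise $\mathit{lose}$ |

The explicit transition table has polynomial size when $k$ and the number of variables are fixed, and exponential size in general.

**Lemma 7.** *$\chi_k$ holds at $\mathit{start}$ iff Builder wins the word game.*

*Proof.* Fix strategies of agents $1,\dots,k-1$. The *main line* is the sequence of states that agents 1 and 2 generate if no exit is taken, ending at the first pair with $e=1$, if there is one. Every play follows the main line until it leaves it for a sink or an $\mathit{ask}$ state. Strategies read only states, so the actions of agents $1,\dots,k-1$ along the main line do not depend on $m$ or on agent $k$.

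The main line defines a word. Its positions are the prefixes $h$ that end in a pair $(c,e)$. Bit $i$ of the label at $h$ is the action of agent 1 at $h\cdot\mathit{ask}_i$. In this way the strategies of agent 1 induce exactly the strategies of Builder, and agent 2 can supply any sequence of Spoiler's bits.

Say that a test *succeeds* if, with the exits at gates disabled, the play in which $m$ chooses it reaches $\mathit{win}$. For $T_{i,v}$ we require this for some strategy of agent 3, who is existential. Agent $k$ does not affect any other test.

The choices of agent $k-1$ at the gates form a *selection*, which it can vary independently of its other choices. A test *survives* if it causes no exit at a gate. Evaluate $B$ by making the successful tests true. Induction on $B$ shows:

- if $Q_{k-1}=\exists$, then $B$ is true iff, for some selection, all surviving tests succeed;
- if $Q_{k-1}=\forall$, then $B$ is true iff, for every selection, some surviving test succeeds.

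Tests that do not survive are bad for $m$. So quantifying over the selection and then over the last block yields exactly the value of $B$.

If the main line is infinite, $\mathit{fin}$ fails and $B$ is false. Otherwise $\mathit{fin}$ succeeds. Assign to each variable the first position at which it is marked. By the table, a literal succeeds iff it is true under this assignment. Agent $j$ can realise every assignment of $Y_j$, and the agents are quantified in the same order as the variables. Hence their quantifiers evaluate $\psi$ on the word.

In a covering game, agent 2 also universally chooses an index $i_z$ at each position $z$. The test $T_{i,v}$ succeeds iff some $z$ has $i_z=i$ and $\ell_i(z)=v$. So the added conjunct is false iff there is a vector $(v_1,\dots,v_{n'})$ with $\ell_{i_z}(z)\ne v_{i_z}$ for all $z$. Agent 2 can arrange this iff some vector is missing from the word. ∎

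We apply Lemma 7 to Lemma 6(1) when $k=3$, and to Lemma 6(2) with $d=k-2$ when $k\ge4$. The upper bounds are Lemmas 3 and 4. Since ATL\* is 2EXPTIME-hard with IR agents alone [Alur et al., 2002], we conclude:

**Theorem 1.** *On explicitly given ACGS without iR agents:*

1. *Model checking is EXPSPACE-complete for $\mathrm{ATL}_3$ and 2EXPTIME-complete for $\mathrm{ATL}^*_3$.*
2. *For every $k\ge4$, it is $(k-1)$-EXPTIME-complete for both $\mathrm{ATL}_k$ and $\mathrm{ATL}^*_k$.*

*For every $k\ge3$, the lower bound for $\mathrm{ATL}_k$ holds for the fixed formula $\chi_k$, with $k$ IR agents and one blind memoryless agent.*

### 5.3 Models with Three Worlds

We now reduce the number of actions of $m$, at the cost of more blocks. The idea is to give $m$ perfect recall and add an opponent who punishes any change of action.

If an agent's actions form a poset, call its strategy $\theta$ *anchored* if $\theta(h)\ge\theta(\mathit{start})$ for every history $h$. When the actions form an antichain, the anchored strategies are exactly those of a blind agent.

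Consider a structure $\mathcal M$ with goal $\mathbf F\,\mathit{win}$, sinks $\mathit{win}$ and $\mathit{lose}$, and an initial state $\mathit{start}$ that is never re-entered. Suppose that $m$ is quantified last, over anchored strategies. Suppose also that its actions are legal everywhere and form a subposet of $\mathrm{Up}(Z)$, for some poset $Z$.

Form $\mathcal M'$ by adding an agent $m'$ with action set $Z$ and the quantifier opposite to that of $m$. Suppose $m$ plays $X$ and $m'$ plays $p$ at a state other than a sink.

- If $p\in X$, the transition is that of $\mathcal M$.
- If $p\notin X$ and the state is $\mathit{start}$, the play enters the sink that is bad for $m'$.
- If $p\notin X$ at any other state, the play enters the sink that is good for $m'$.

**Lemma 8.** *The truth value is unchanged if we pass to $\mathcal M'$, let $m$ range over all IR strategies, and quantify $m'$ after $m$ over anchored strategies.*

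*Proof.* The state set is unchanged, so we may fix the same strategies for all other agents in both structures. We show that $m$ can obtain the outcome it prefers in $\mathcal M$ iff it can guarantee that outcome in $\mathcal M'$.

Suppose an anchored strategy succeeds in $\mathcal M$, and use it in $\mathcal M'$. Let $X_t$ and $p_t$ be the actions of $m$ and $m'$ at time $t$. If $p_0\notin X_0$, then $m$ succeeds at once. Otherwise $p_t\ge p_0\in X_0\subseteq X_t$, so $p_t\in X_t$ for all $t$. The play is then the same as in $\mathcal M$.

Conversely, suppose $\theta$ succeeds in $\mathcal M'$. Let $\rho$ be its play in $\mathcal M$, and let $X_0,X_1,\dots$ be its actions along $\rho$ before any sink is reached. If some $p\in X_0$ were missing from some $X_t$, the constant strategy $p$ would defeat $\theta$ at the first such $t$. Hence $X_0\subseteq X_t$ for all $t$.

Any constant strategy $p\in X_0$ therefore produces $\rho$ in $\mathcal M'$, so $\rho$ has the outcome that $m$ prefers. Redefine $\theta$ to be $X_0$ at all histories other than these prefixes of $\rho$. This gives an anchored strategy that produces $\rho$ in $\mathcal M$. ∎

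Start from the ACGS of Section 5.2, in which $m$ has $N$ actions. By duplicating actions we may assume $N\ge4$.

If $N\ge5$, then $\binom{N-1}{2}\ge N$. Identify the actions with distinct two-element subsets of an antichain $Z$ of size $N-1$. These subsets form an antichain in $\mathrm{Up}(Z)$. Lemma 8 thus turns $m$ into an IR agent and adds a blind agent with $N-1$ actions. Repeat this until the blind agent has four actions.

Now let $Z=\{1,2,3\}$ be an antichain, so that $\mathrm{Up}(Z)$ consists of its seven nonempty subsets. The four families
$$\{K:1\in K\},\qquad\{K:2\in K\},\qquad\{K:3\in K\},\qquad\{K:|K|\ge2\}$$
form an antichain in $\mathrm{Up}(\mathrm{Up}(Z))$. Identify the four actions with them and apply Lemma 8 twice. The first application adds an agent with actions $\mathrm{Up}(Z)$. The second makes that agent IR and adds a blind agent with actions $Z$.

The transition table grows by a factor of at most $21\cdot N!$, so the reduction is elementary. Together with Lemmas 3, 5, 6(3) and 7, this gives:

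**Theorem 2.** *On explicitly given ACGS without iR agents:*

1. *With at most two worlds, model checking is in PSPACE for $\mathrm{ATL}_\infty$ and 2EXPTIME-complete for $\mathrm{ATL}^*_\infty$.*
2. *In general, both problems are TOWER-complete. Hardness holds for a single quantifier prefix with goal $\mathbf F\,\mathit{win}$, when the only memoryless agent is blind and has three actions.*

### 5.4 Agents with Perfect Information

Blindness served only to keep the action of $m$ constant. The same effect arises when all choices of $m$ are made at one state.

**Theorem 3.** *Suppose all agents have type IR or Ir.*

1. *The lower bounds for $\mathrm{ATL}^*_k$ in Theorem 1 hold with at most one Ir agent.*
2. *Model checking $\mathrm{ATL}_\infty$ is TOWER-hard with three states, two Ir agents and the goal $\mathbf F\,\mathit{win}$.*

*Proof.* (1) Only $k\ge4$ needs an argument. Given the ACGS $\mathcal M$ of Section 5.2, take as new states an initial state $\mathit{hub}$ and all pairs in $S\times S$, each with its own proposition. Add an IR agent $0$ to the first block, which is existential.

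At $\mathit{hub}$, agent 0 names a state $s$ and the other agents play a joint action $a$. Actions that are illegal at $s$ are read as fixed legal ones. The play enters $(s,\Delta(s,a))$ and then returns to $\mathit{hub}$. Only the action of $m$ at $\mathit{hub}$ matters, so we may give $m$ type Ir.

A polynomial-size LTL goal states three conditions: the first named state is $\mathit{start}$; each later named state is the second component of the preceding pair; and some second component is $\mathit{win}$. Any play that satisfies the goal is unchanged if agent 0 switches to always naming the correct state. So we may fix that strategy. The resulting histories ending in $\mathit{hub}$ correspond bijectively to those of $\mathcal M$, and the truth value is preserved.

(2) Take a sentence from Lemma 6(3). It has no atoms $c(y)$, so Builder wins iff it has a finite model. Use the states $s$, $\mathit{win}$ and $\mathit{lose}$. At $s$:

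- agent 1 plays a pair $(e,\ell)$;
- agents $2,\dots,k-1$ mark variables;
- a new Ir agent in block $k-1$ plays an entire selection;
- the Ir agent $m$, who forms the last block, plays a test.

A test that does not survive the selection leads to the sink that is bad for $m$. Other tests exit as in Section 5.2, with $\ell_i(y)$ read directly from $\ell$. Without an exit the play stays at $s$.

Both Ir agents are constant until a sink is reached, and the main line repeats $s$. The proof of Lemma 7 therefore applies, with the word now given by the actions of agent 1. The construction takes exponential time. ∎

## 6 Related Work

The model, the two-block bounds and the idea of tracking the consistent memoryless strategies are due to Zhang et al. [2018]. Raju et al. [2020] study a fully informed player facing a partially informed positional opponent, and prove PSPACE-hardness for reachability and safety. Their setting has two quantifier blocks.

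Non-elementary lower bounds are known for Strategy Logic [Mogavero et al., 2014], for its Boolean-goal fragment [Bouyer et al., 2015], and for ATL with strategy contexts [Laroussinie and Markey, 2015]. Berthon et al. [2021] give level-by-level bounds for a branching-time Strategy Logic with hierarchical information. In those logics a formula can refer to several plays, or evaluate strategic subformulae along a play. The idea of encoding quantified variables by strategies comes from this line of work. Here the formula only quantifies each agent once and asks whether the resulting play reaches a target. With IR agents alone, such formulae can be checked in polynomial time [Belardinelli et al., 2019].

Gardy et al. [2018] show that, for conjunctions of goals, a strategy may need to depend on what earlier quantified strategies do away from the current history. A universally quantified memoryless agent acts like such a conjunction, so our reductions exploit a related effect.

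Lemma 1 adapts the game argument of Gurevich and Harrington [1982]. Lemma 6 uses the classical counter technique of Stockmeyer [1974]; we prove it in full because the exact number of blocks matters.

## 7 Conclusion and Future Work

We determined the complexity of one-goal strategic reasoning over ACGS without iR agents, for every number $k\ge3$ of quantifier blocks. The PSPACE bound of Zhang et al. stops at two blocks, and their 2EXPTIME bound stops at three. Both hold for arbitrary prefixes when there are at most two worlds, whereas three worlds rule out any elementary algorithm. These lower bounds also apply to Strategy Logic over ACGS with the usual semantics of strategy quantifiers.

Two cases remain open. We do not know the exact complexity of $\mathrm{ATL}_k$ for fixed $k\ge3$ when all agents have perfect information. Our reductions also use concurrent moves, so they do not settle the turn-based case.

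## A Proof of Lemma 1

Suppose $r'$ is an accepting run of $\mathrm{co}(\mathcal N)$ from $X$, and $r$ is an accepting run of $\mathcal N$ from some $p\in X$. Whenever $r(h)\in r'(h)$, the transition rule supplies $t$ with $r(ht)\in r'(ht)$. This yields an infinite branch in both domains. It lies in $\Omega$ and in its complement, a contradiction.

Conversely, suppose $\mathcal N$ accepts $T$ from no state of $X$. Consider the acceptance game in which Automaton first chooses a state of $X$. The winning condition is Borel, so the game is determined [Martin, 1975], and Pathfinder has a winning strategy. Let $X_h$ be the set of states $p$ such that $(h,p)$ occurs in a play consistent with this strategy. Put $r'(h)={\uparrow}X_h$ whenever $X_h\ne\emptyset$.

Let $p\ge p'\in X_h$, and let $\mu$ be a move available from $p$ at $h$. By monotonicity it is available from $p'$. Pathfinder answers it with some $t$, and then $\mu(t)\in X_{ht}$. So $r'$ is a run from $X$.

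Along any infinite branch of its domain there are consistent finite plays of every length. There are finitely many moves, so König's lemma gives an infinite consistent play along that branch. Pathfinder wins this play, so the branch lies outside $\Omega$. Thus $r'$ accepts. ∎

## B Proof of Lemma 4

Suppose that, for some $L\ge|\mathcal M|$, a pruning of $\mathcal N_0$ has the following properties.

- States have descriptions of length at most $L$. Equality of states and availability of moves can be decided in space polynomial in $L$.
- Each state has a *potential* in $\{0,\dots,L\}$. Every move from $p$ uses only $p$ and states of smaller potential.

Then acceptance can be decided in space polynomial in $L$. Take the product of the acceptance game with the Büchi automaton for $\Omega$. For each automaton state $p$, Automaton has $O(|S|)$ positions with that state. Compute the winning ones by the usual Büchi fixpoint algorithm, enumerating moves one at a time. Evaluate each successor with a different automaton state by a recursive call. This is correct because the Büchi condition ignores finite prefixes. The recursion has depth at most $L+1$, and each call stores polynomially many bits.

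For $K\in Z_0$, let $\mathrm{rank}(K)$ be the number of triples $\tau$ with $K\not\subseteq C(\tau)$. The set $K$ lies in a unique $K(u)$, and equals the intersection of $K(u)$ with all the sets $C(\tau)$ that contain it. Therefore
$$K'\subsetneq K\quad\Longrightarrow\quad\mathrm{rank}(K')<\mathrm{rank}(K)\le H .$$

**Two blocks.** Keep only the moves that are least moves of $\mathcal D$, and use the rank as potential. Describe a state by a pair $(u,E)$, and compare states by enumerating $W$. Then $L$ is polynomial.

**Three blocks.** Now $\mathcal N_1=\mathrm{proj}(\mathcal D)$, and the states of $\mathcal N_0$ are sets $X\in\mathrm{Up}(Z_0)$. They have descriptions of exponential length. Write $\min X$ for the set of minimal elements of $X$. Keep a move $\nu$ from $X$ if, for each $t\in\mathrm{dom}\,\nu$, every element of $\min\nu(t)$ is contained in an element of $\min X$.

We check that this is a pruning. Given a move $\nu$ of $\mathrm{co}(\mathcal N_1)$ at $(X,s,a)$, put
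$$\nu'(t)={\uparrow}\{K'\in\nu(t):K'\subseteq K\text{ for some }K\in\min X\},$$
leaving it undefined where there is no such $K'$. Then $\nu'\le\nu$, and $\nu'$ has the required form.

To see that $\nu'$ is allowed, let $\mu$ be a move of $\mathcal N_1$ at $(p,s,a)$ with $p\in X$. Choose $K\in\min X$ with $K\subseteq p$. By monotonicity $\mu$ is available from $K$. So is some least move $\mu_0\le\mu$ of $\mathcal D$, all of whose values are subsets of $K$. Since $\nu$ is allowed, $\mu_0(t)\in\nu(t)$ for some $t$. Then $\mu_0(t)\in\nu'(t)$, and upward closure gives $\mu(t)\in\nu'(t)$.

Define the potential
$$\mathrm{pot}(X)=\sum_{K\in\min X}(|Z_0|+1)^{\mathrm{rank}(K)}\;\le\;(|Z_0|+1)^{H+1}.$$
This bound is singly exponential in $|\mathcal M|$.

Let $Y\ne X$ be a value of a retained move from $X$. Every element of $\min Y\setminus\min X$ is strictly contained in some $K\in\min X$, and this $K$ cannot belong to $\min Y$. So $\min Y$ arises from $\min X$ by removing at least one element and replacing each removed element by at most $|Z_0|$ elements of smaller rank. Each replacement lowers the sum, so $\mathrm{pot}(Y)<\mathrm{pot}(X)$. Thus $L$ is exponential.

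In both cases the initial states from Lemma 2 can be enumerated within the same space. ∎

## C Proof of Lemma 6

Alternating exponential time equals EXPSPACE, and alternating space $\exp_d(\mathrm{poly})$ equals $(d+1)$-EXPTIME [Chandra et al., 1981].

With polynomial overhead, we put an alternating machine and its input into the following form. The input is stored in the finite control. The machine starts on a blank tape between two end markers, which it never visits. Each step is determined by a universal bit $c$ followed by an existential bit $b$. After accepting, the machine stays on the first inner cell, which then shows a symbol $\mathit{acc}$.

Configurations are rows of symbols, with the control state attached to the scanned cell. The next symbol of an inner cell is a function of that cell, its two neighbours, $c$ and $b$. This function $f$ has a polynomial-size table.

Builder writes a computation row by row. The bits $c,b$ that produce a row are Spoiler's bit and a designated label bit at the first position of that row. We require that all label fields hold legal values, and that:

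- **(T1)** The first and last cell of each row hold end markers.
- **(T2)** In the first row, the second cell holds the start symbol and the other inner cells are blank.
- **(T3)** Each inner cell of a later row is obtained by $f$ from the three cells above it and the bits of its row.
- **(T4)** The second cell of the last row holds $\mathit{acc}$.

Both formats below force the rows to start at predetermined positions. Hence Builder can enforce the format and (T1)–(T4) iff the machine accepts. In one direction he copies a winning strategy of the existential player. In the other, the existential player copies Builder's strategy, feeding it the universal choices at the starts of rows and the bit $0$ elsewhere.

### Part (1)

Choose a polynomial $n_0$ such that all computations fit in a table with $2^{n_0}$ rows and columns. A label consists of a $2n_0$-bit address (row, column), a symbol and the bit $b$. We impose the covering requirement on the address bits, together with
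$$\forall y,z\;\bigl(y<z\to\mathrm{addr}(y)<\mathrm{addr}(z)\bigr).$$
The word then lists all cells exactly once, in order.

Equality, order and successor on row and column numbers have quantifier-free definitions of polynomial size. So (T1)–(T4) are universal sentences with at most five variables each.

### Part (2)

Let $N_j=\exp_j(n_0)$, where the polynomial $n_0$ is large enough for rows of $N_d$ cells. A label contains a level in $\{1,\dots,d+1\}$, an $n_0$-bit address, two bits called $\mathrm{bit}$ and $\mathrm{carry}$, a symbol and the bit $b$.

A *rule* is a sentence $\forall\bar y\,(\alpha\to\gamma)$ with $\alpha$ in $\Sigma_d$ and $\gamma$ quantifier-free. A conjunction of rules can be put into $\Pi_d$ form. Since $d\ge2$, premises may use $\Pi_1$ and $\Sigma_2$ formulae.

**Shape.** We require that the first position has level $d+1$, that the last has level 1, and that each position of level $j>1$ is directly followed by one of level $j-1$. These are rules.

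They make the word a preorder listing of a forest whose leaves have level 1. The parent of a position of level $j\le d$ is the nearest earlier position of higher level, and it has level $j+1$. We use the following predicates.

- $\mathrm{child}(y,z)$: $y<z$, the level of $y$ exceeds that of $z$ by one, and no position between them has higher level than $z$.
- $\mathrm{sib}(z,z')$: $z<z'$, their levels agree, and all positions between them have lower level.
- $\mathrm{first}(z)$: the position directly before $z$ exists and has higher level.
- $\mathrm{last}(z)$: either all later positions have lower level than $z$, or some later $y$ has higher level than $z$ and all positions between $z$ and $y$ have lower level than $z$.

The first two are $\Pi_1$ and the last two are $\Sigma_2$.

**Values.** The value of a position of level 1 is its address. The value of a position of level $2\le j\le d$ is the number written in the $\mathrm{bit}$ fields of its children, least significant bit first. For each $j\le d$ we will enforce:

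> $(\ast_j)$ The children of each position of level $j+1$ have values $0,1,\dots,N_j-1$, in this order.

Let $\mathrm{eq}_1(y,y')$ say that the addresses agree. Let $\mathrm{eq}_2(y,y')$ say that there are children $\hat y$ of $y$ and $\hat y'$ of $y'$, both with address $N_1-1$, such that
$$\forall z,z'\;\bigl(y<z\le\hat y\ \wedge\ y'<z'\le\hat y'\ \wedge\ \mathrm{eq}_1(z,z')\ \to\ \mathrm{bit}(z)=\mathrm{bit}(z')\bigr).$$
This formula is $\Sigma_2$. For $j\ge2$, let $\mathrm{eq}_{j+1}(y,y')$ be
$$\forall z,z'\;\bigl(\mathrm{child}(y,z)\wedge\mathrm{child}(y',z')\wedge\mathrm{eq}_j(z,z')\ \to\ \mathrm{bit}(z)=\mathrm{bit}(z')\bigr).$$
If $\mathrm{eq}_j$ is $\Sigma_j$, then $\mathrm{eq}_{j+1}$ is $\Pi_j$ and hence $\Sigma_{j+1}$. So $\mathrm{eq}_j$ may occur positively in premises for all $j\le d$. If $(\ast_i)$ holds for all $i<j$, then $\mathrm{eq}_j$ expresses equality of values at level $j$.

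**Counting.** At level 1, we require that first children have address 0, that last children have address $N_1-1$, and that the address increases by one, without overflow, from each sibling to the next. This gives $(\ast_1)$.

At levels below $d$, we require
$$\mathrm{first}(z)\to\mathrm{carry}(z),\qquad \mathrm{sib}(z,z')\to\bigl(\mathrm{carry}(z')\leftrightarrow(\mathrm{carry}(z)\wedge\mathrm{bit}(z))\bigr).$$
For $y$ of level $2\le j\le d$, we add the rules
$$\begin{aligned}
\mathrm{first}(y)\wedge\mathrm{child}(y,z)&\to\neg\mathrm{bit}(z),\\
\mathrm{last}(y)\wedge\mathrm{child}(y,z)&\to\mathrm{bit}(z),\\
\mathrm{sib}(y,y')\wedge\mathrm{child}(y,z)\wedge\mathrm{child}(y',z')\wedge\mathrm{eq}_{j-1}(z,z')&\to\mathrm{bit}(z')=\mathrm{bit}(z)\oplus\mathrm{carry}(z),\\
\mathrm{sib}(y,y')\wedge\mathrm{child}(y,z)\wedge\mathrm{last}(z)&\to\neg(\mathrm{bit}(z)\wedge\mathrm{carry}(z)).
\end{aligned}$$
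Given $(\ast_i)$ for $i<j$, these say that sibling values start at 0, end at $N_j-1$, and increase by one without overflow. By induction they enforce every $(\ast_j)$. Conversely, any forest satisfying all $(\ast_j)$ satisfies the rules once its carries are filled in correctly.

**The computation.** Positions of level $d+1$ start rows, and their $N_d$ children are the cells. Conditions (T1), (T2) and (T4) are rules built from the predicates above and the $\Pi_1$ formula for the first position of the word.

For (T3), let $x,x'$ have level $d+1$ and use the premise
$$\mathrm{sib}(x,x')\wedge\mathrm{child}(x,y_2)\wedge\mathrm{sib}(y_1,y_2)\wedge\mathrm{sib}(y_2,y_3)\wedge\mathrm{child}(x',y)\wedge\mathrm{eq}_d(y_2,y).$$
The conclusion says that the symbol at $y$ is obtained by $f$ from the symbols at $y_1,y_2,y_3$ and the bits $c,b$ at $x'$.

The conjunction of all rules is a $\Pi_d$ sentence whose number of variables depends only on $d$. It can be constructed in time polynomial in $d$, $n_0$ and the size of the machine.

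### Part (3)

Every language in TOWER has a deterministic machine whose configurations fit in $\exp_d(2)$ cells, where $d\ge2$ is an elementary function of the input length. Apply the construction of Part (2) with this $d$ and $n_0=2$. The function $f$ ignores $c$ and $b$, so no atom $c(y)$ is needed. The reduction takes elementary time. ∎
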